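# A SHORT PROOF OF THE EFFICIENCY OF BERAN'S ADAPTIVE LOCATION ESTIMATOR

Claude

*Autonomous unpublished manuscript*

Beran's minimum Hellinger distance estimator of a center of symmetry attains the information bound whenever the density is symmetric and its Fisher information is finite. A short proof is given, in which symmetry disposes of the mean of the estimating function and deletion of one observation controls its variance. Beran's assumptions on the kernel, the cutoff and the preliminary estimator are kept. His condition $a_n^2/(nc_n^4)\to0$ on the truncation point $a_n\to\infty$ and the bandwidth $c_n\to0$ is relaxed to $a_n/(nc_n^3)\to0$. His limit theorems for asymmetric densities and for local perturbations also follow, each under his hypotheses and one further support condition. Examples show that neither support condition can be omitted.

*Key words and phrases.* Adaptive estimation, Hellinger distance, center of symmetry, Efron–Stein inequality.

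## 1. Introduction

Let $X_1,\dots,X_n$ be a sample from an unknown density $g$ which is symmetric about $\theta$ and has finite Fisher information $I(g)$. An estimator $\hat\theta_n$ is asymptotically efficient at $g$ if

$$n^{1/2}(\hat\theta_n-\theta)=-I(g)^{-1}n^{-1/2}\sum_{i=1}^n g'(X_i)/g(X_i)+o_p(1).\tag{1.1}$$

Stein (1956) saw that this should be attainable without knowledge of $g$, and Beran (1974) and Stone (1975) attained it at every such density. The one-step construction was developed further by Bickel (1982) and Schick (1987). Laha (2021) and Wang and Gao (2026) study adaptation under shape constraints.

Beran (1978) proposed a particularly natural estimator: the point about which a truncated kernel density estimate is most nearly symmetric in Hellinger distance. His main result, Theorem 3 of that paper, is that this estimator satisfies (1.1). Wu (2008) treats minimum Hellinger distance estimation in more general semiparametric models, but I know of no proof of Beran's theorem under his assumptions other than the original. That proof uses five lemmas and a consistency theorem. It then expands the square root of the density estimate, splits off a succession of remainders, and identifies the leading term by a covariance calculation.

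The proof below makes no expansion of the square root. The estimating function at $\theta$ changes sign when the data are reflected, so its mean is exactly zero. Its distance from a sum of independent terms is therefore a variance, which the Efron–Stein inequality bounds by the effect of deleting one observation. The bound contains the kernel of that observation divided by the whole density estimate. Averaging over the choice of observation turns this ratio into 1, and the small denominators disappear. Only consistency of the root density estimate and its derivative is then needed, with no rate. This is why the bandwidth condition can be weakened. Sections 2 and 3 contain the complete argument, which relies on nothing beyond standard analysis and probability.

Several ingredients come from earlier work. Lemma 1 condenses estimates of Beran (1978), who also used the decrease of information under smoothing and the fact that the cutoff varies only in the tails. Removing bias by symmetry is familiar from Stone (1975) and Bickel (1982). The variance inequality is due to Efron and Stein (1981) and Steele (1986), and its use to justify a linear approximation is a known device. For other estimators, leave-one-out arguments replace sample splitting in Schick (1987), Forrester, Hooper, Peng and Schick (2003), and Chen, Syrgkanis and Austern (2022). Kandasamy et al. (2014) apply the Efron–Stein inequality to kernel estimators of divergences. What is contributed here is the application to Beran's criterion, through the cancellation (3.6).

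Sections 4 and 5 are not needed for (1.1). They deduce Beran's Theorems 2 and 4, on asymmetric densities and on local perturbations. Each requires a support condition that his statement omits and that holds automatically when $g>0$. Remarks 1 and 2 show that the statements are false without these conditions. The efficiency theorem needs no added condition.

## 2. Construction and consistency

The $X_i$ are independent with density $g$, for now not necessarily symmetric. Beran's assumptions are as follows.

**A1.** The function $b:\mathbb R\to[0,1]$ is even and supported in $[-1,1]$, and $b(0)=1$. Both $b$ and $b'$ are absolutely continuous, and $b''$ is bounded.

**A2.** The kernel $w$ is a positive, even, absolutely continuous density with $w'/w$ bounded.

**A3.** Under each density $g$, the preliminary estimator satisfies $\hat\mu_n=\mu(g)+O_p(n^{-1/2})$. For symmetric $g$, the number $\mu=\mu(g)$ is the center of symmetry.

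**A4.** The density $g$ is absolutely continuous and $I(g)=\int_{g>0}(g')^2/g<\infty$.

The constants $a=a_n$ and $c=c_n$ are positive and satisfy

$$c_n\to0,\qquad a_n\to\infty,\qquad a_n/(nc_n^3)\to0.\tag{2.1}$$

Beran's requirement $a_n^2/(nc_n^4)\to0$ implies the last of these. Throughout, $n\ge2$ is so large that $c\le1\le a$, and the index $n$ is often suppressed. The letter $C$ denotes constants free of $n$, $x$ and the data. Statements about derivatives hold almost everywhere.

Put $s=g^{1/2}$, $K(x)=c^{-1}w(x/c)$, $K_i(x)=K(x-X_i)$, and

$$\hat f=n^{-1}\sum_{i=1}^nK_i,\qquad f=E\hat f=K*g,\qquad \hat s=\hat f^{1/2},\qquad s_n=f^{1/2}.$$

With $b_n(x)=b((|x|-a)_+)$, define the cutoffs $\hat\chi(x)=b_n(x-\hat\mu_n)$ and $\chi(x)=b_n(x-\mu)$, and let

$$\hat h=\hat\chi\hat s,\qquad \tilde h=\chi\hat s,\qquad h=\chi s_n.$$

For nonnegative $u\in L_2$, let $T(u)$ be any maximizer of

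$$r_u(t)=\int u(2t-x)u(x)\,dx=(u*u)(2t).$$

A maximizer exists because a convolution of two $L_2$ functions is continuous and vanishes at infinity. Beran's estimator is any measurable choice of $\hat\theta_n=T(\hat h)$.

Write $\|\cdot\|$ for the $L_2$ norm. Let $H$ be the Hilbert space of locally absolutely continuous functions with $\|u\|_H^2=\|u\|^2+\|u'\|^2<\infty$. Under A4, $g'=0$ a.e. on $\{g=0\}$, since those points are minima. Letting $\varepsilon\downarrow0$ in $(g+\varepsilon)^{1/2}$ shows by dominated convergence that $s\in H$, with $s'=g'/(2s)$ on $\{g>0\}$ and $s'=0$ elsewhere. In particular $\|s'\|^2=I(g)/4$.

By A2, $w\le\int|w'|<\infty$, and

$$K\le C/c,\qquad |u'|\le Cu/c\quad\text{for }u=K_i,\ \hat s,\ s_n.\tag{2.2}$$

Indeed the second bound holds for $K$, and it passes to sums, mixtures, quotients and square roots of positive functions.

**Lemma 1.** *Under A1–A4 and (2.1),*

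$$\|h-s\|_H\to0,\qquad E\|\tilde h-s\|_H^2\to0,\qquad \|\hat h-s\|_H\to_p0,\qquad \|\hat h-\tilde h\|=o_p(n^{-1/2}).$$

**Proof.** First, $\|s_n-s\|^2\le\int|K*g-g|\to0$. By the Cauchy–Schwarz inequality,

$$(f')^2=4[K*(ss')]^2\le4f\cdot K*(s')^2,$$

so $\|s_n\|_H\le\|s\|_H$. Thus $s_n\to s$ weakly in $H$, and the norm bound makes the convergence strong. By dominated convergence,

$$\|h-s\|_H\le C\|s_n-s\|_H+\|\chi s-s\|_H\to0.$$

Next let $e=\hat s-s_n$. The identities $\hat f-f=(\hat s+s_n)e$ and $\hat f'-f'=2s_ne'+2\hat s'e$, with (2.2), give

$$s_n|e|\le|\hat f-f|,\qquad s_n|e'|\le|\hat f'-f'|+C|\hat f-f|/c.$$

Also by (2.2), $\operatorname{Var}\hat f\le Cf/(nc)$ and $\operatorname{Var}\hat f'\le Cf/(nc^3)$. Hence, pointwise,

$$Ee^2\le C/(nc),\qquad E(e')^2\le C/(nc^3).\tag{2.3}$$

Integration over the support of $\chi$ yields $E\|\tilde h-h\|_H^2\le Ca/(nc^3)\to0$, which gives the second assertion.

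Finally, $b_n$ and $b_n'$ are Lipschitz uniformly in $n$, so $\|\hat h-\tilde h\|_H\le C|\hat\mu_n-\mu|/c\to_p0$. When $|\hat\mu_n-\mu|\le1$, the two cutoffs agree on $|x-\mu|\le a-1$, and therefore

$$\|\hat h-\tilde h\|^2\le C(\hat\mu_n-\mu)^2\int_{|x-\mu|>a-1}\hat f.$$

The mean of the last integral tends to zero because $f\to g$ in $L_1$. ∎

For $u,v\in H$, define

$$B_t(u,v)=(u*v)'(2t)=\int u'(2t-x)v(x)\,dx.$$

This bilinear form is symmetric, so

$$B_t(u,u)-B_t(v,v)=B_t(u+v,u-v).\tag{2.4}$$

Moreover $|B_t(u,v)|\le\|u'\|\,\|v\|$, and $r_u$ has the continuous derivatives $r_u'(t)=2B_t(u,u)$ and $r_u''(t)=4(u'*u')(2t)$.

**Lemma 2.** *Assume A4. Suppose that $r_s$ has a unique maximizer $\theta$ and that $D=(s'*s')(2\theta)\ne0$. If $u_n\ge0$, $\|u_n-s\|_H\to_p0$ and $t_n\to\theta$, then $T(u_n)\to_p\theta$ and*

$$T(u_n)-t_n=-\frac{B_{t_n}(u_n,u_n)}{2D+o_p(1)}.$$

**Proof.** Since $\sup|u*v|\le\|u\|\,\|v\|$, both $r_{u_n}\to r_s$ and $r_{u_n}''\to r_s''$ uniformly, in probability. The function $r_s$ is nonnegative, continuous and vanishes at infinity. Outside any neighborhood of $\theta$ it is therefore bounded away from its maximum, and so $T(u_n)\to_p\theta$. Now $r_{u_n}'(T(u_n))=0$. Apply the mean value theorem to $r_{u_n}'$ between $t_n$ and $T(u_n)$, where $r_{u_n}''=4D+o_p(1)$ uniformly. ∎

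## 3. Asymptotic efficiency

The following result contains Theorem 3 of Beran (1978).

**Theorem 1.** *If A1–A4 and (2.1) hold and $g$ is symmetric about $\theta$, then $\hat\theta_n$ satisfies (1.1). Consequently $n^{1/2}(\hat\theta_n-\theta)$ converges in law to $N(0,1/I(g))$.*

The Efron–Stein inequality is needed in this form. If $F,F_1,\dots,F_n$ are square integrable functions of the sample and $F_i$ does not involve $X_i$, then

$$\operatorname{Var}F\le\sum_{i=1}^nE(F-F_i)^2.\tag{3.1}$$

To see this, let $\Pi_iF=E(F\mid X_1,\dots,X_i)-E(F\mid X_1,\dots,X_{i-1})$. The $\Pi_i$ are mutually orthogonal projections and $\Pi_iF_i=0$, so $\operatorname{Var}F=\sum_iE[\Pi_i(F-F_i)]^2$.

The next lemma is the main step. It uses symmetry only through the consequence

$$s'(2\theta-x)=0\quad\text{for almost every }x\text{ with }g(x)=0.\tag{3.2}$$

Define $\psi(x)=s'(2\theta-x)/s(x)$ where $g(x)>0$, and $\psi(x)=0$ elsewhere. Then $E\psi^2(X_1)\le\|s'\|^2$.

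**Lemma 3.** *Assume A1–A4, (2.1) and (3.2). Let $t_n\to\theta$ be nonrandom and put $S_n=B_{t_n}(\tilde h,\tilde h)$. Then*

$$n\operatorname{Var}\Big(S_n-n^{-1}\sum_{i=1}^n\psi(X_i)\Big)\to0.$$

**Proof.** Delete the first observation: set $\check s=(\hat f-K_1/n)^{1/2}$ and

$$\Delta=n\,[S_n-B_{t_n}(\chi\check s,\chi\check s)].$$

Both terms in the bracket are bounded for each $n$, by (2.2). By (3.1) and exchangeability, it suffices to prove that $E[\Delta-\psi(X_1)]^2\to0$.

Put $m=\hat s+\check s$ and $d=\hat s-\check s=K_1/(nm)$. Identity (2.4) gives

$$\Delta=nB_{t_n}(\chi m,\chi d)=\int K_1(x)\,\frac{\chi(x)\,(\chi m)'(2t_n-x)}{m(x)}\,dx.\tag{3.3}$$

Since $d^2\le dm=K_1/n$, the bounds (2.2) and the sentence following them show that

$$0\le d\le C(nc)^{-1/2},\qquad |d'|\le Cd/c\le C(nc^3)^{-1/2}.\tag{3.4}$$

Fix a continuous function $\varphi$ with compact support, on which $C$ may now depend, and write

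$$Au(x)=u'(2t_n-x)-\varphi(x)u(x).$$

For large $n$, $\chi=1$ on the support of $\varphi$. Because $\chi m=2\tilde h-\chi d$ and $m\ge\hat s$, it follows from (3.3) and (3.4) that

$$\Big|\Delta-\int K_1\varphi\Big|=\Big|\int K_1\frac{\chi A(\chi m)}{m}\Big|\le\int K_1\frac{V}{\hat s},\qquad V=2|A\tilde h|+C(nc^3)^{-1/2}\chi.\tag{3.5}$$

Now $K_1$ is a probability density, while $V$ and $\hat f$ are unchanged by permutations of the sample. Jensen's inequality and exchangeability give

$$E\Big(\int K_1\frac V{\hat s}\Big)^2\le E\int\frac{K_1}{\hat f}V^2=E\int\frac{n^{-1}\sum_iK_i}{\hat f}V^2=E\|V\|^2.\tag{3.6}$$

The second term of $V$ tends to zero in $L_2$ by (2.1). By Lemma 1 and the continuity of translation in $L_2$, the function $A\tilde h$ converges in $L_2$, in mean square, to $s'(2\theta-\cdot)-\varphi s$. This limit equals $(\psi-\varphi)s$ by (3.2). Hence $E\|V\|^2\to4\|(\psi-\varphi)s\|^2$.

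Since $\int K_1\varphi\to\varphi(X_1)$ boundedly, the triangle inequality yields

$$\limsup_n\{E[\Delta-\psi(X_1)]^2\}^{1/2}\le3\|(\psi-\varphi)s\|.$$

The right side can be made arbitrarily small, because the functions $\varphi$ are dense in $L_2(g\,dx)$. ∎

**Proof of Theorem 1.** First combine the lemmas, assuming only their hypotheses. By (2.4) and Lemma 1,

$$|B_{t_n}(\hat h,\hat h)-S_n|\le\|\hat h'+\tilde h'\|\,\|\hat h-\tilde h\|=o_p(n^{-1/2}).$$

Also $E\psi(X_1)=r_s'(\theta)/2=0$. Lemmas 2 and 3 therefore give

$$n^{1/2}(\hat\theta_n-t_n)=-\frac{n^{1/2}ES_n+n^{-1/2}\sum_i\psi(X_i)+o_p(1)}{2D+o_p(1)}.\tag{3.7}$$

Now let $g$ be symmetric about $\theta$. A density has at most one center of symmetry, so $\theta$ is the only maximizer of $r_s(t)=1-\frac12\|s-s(2t-\cdot)\|^2$. From $s'(2\theta-x)=-s'(x)$ one gets (3.2), $D=-I(g)/4<0$ and $\psi=-g'/(2g)$. Thus (3.7) applies with $t_n=\theta$.

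Replacing every $X_i$ by $2\theta-X_i$ preserves the law of the sample. Since $w$ and $b_n$ are even and $\mu=\theta$, it replaces $\tilde h(x)$ by $\tilde h(2\theta-x)$, and hence $S_n$ by $-S_n$. So $ES_n=0$, and (3.7) reduces to (1.1). ∎

## 4. Asymmetric densities

Without symmetry, the only additional task is to bound $ES_n$. Let $\theta_n=T(h)$ and

$$\kappa_n^2=\sup_{|x-\mu|\le a+1}\ \sup_y\ K(2\theta_n-x-y)/K(x-y).$$

**Theorem 2.** *Assume A1–A4. Suppose that $r_s$ has a unique maximizer $\theta$, that $D=(s'*s')(2\theta)\neq0$, and that (3.2) holds. If $c_n\to0$, $a_n\to\infty$ and*

$$a_n^2(1+\kappa_n^2)/(nc_n^4)\to0,\tag{4.1}$$

*then $n^{1/2}(\hat\theta_n-\theta_n)$ converges in law to $N(0,\|s'\|^2/(2D)^2)$.*

This is Beran's Theorem 2 with (3.2) added. His formula (3.48) uses that condition tacitly, and $D\ne0$ is implicit in his expression for the variance.

**Proof.** Condition (2.1) holds, and $\theta_n\to\theta$ by Lemmas 1 and 2. Take $t_n=\theta_n$ in (3.7). Since $E\psi^2(X_1)=\|s'\|^2$, it remains to show that $ES_n=o(n^{-1/2})$.

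Recall that $\tilde h=h+\chi e$, with $e=\hat s-s_n$. As $B_{\theta_n}(h,h)=0$,

$$ES_n=2\int h'(2\theta_n-x)\chi(x)\,Ee(x)\,dx+EB_{\theta_n}(\chi e,\chi e).$$

The last term is $O(a/(nc^2))$ by (2.3) and the Cauchy–Schwarz inequality. On the support of $\chi$,

$$|h'(2\theta_n-x)|\le Cs_n(2\theta_n-x)/c\le C\kappa_ns_n(x)/c.$$

The identity $E\hat s^2=s_n^2$ gives $2s_n|Ee|=Ee^2\le C/(nc)$. Hence $|ES_n|\le Ca(1+\kappa_n)/(nc^2)$, which is $o(n^{-1/2})$ by (4.1). ∎

**Remark 1.** Suppose, in place of (3.2), that $G=\{g>0\}$ has a boundary of measure zero. Lemma 3 remains true. To prove this, split the last integral in (3.5) between the $\varepsilon$-neighborhood $G_\varepsilon$ of $G$ and its complement.

Since $X_1\in G$ almost surely, $K_1$ gives the complement mass at most $\int_{|z|\ge\varepsilon/c}w=o(1)$. By the Cauchy–Schwarz inequality and the equalities in (3.6), that part has second moment $o(1)E\|V\|^2=o(1)$. The other part has second moment at most

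$$E\int_{G_\varepsilon}V^2\longrightarrow4\int_{G_\varepsilon}[s'(2\theta-x)-\varphi(x)s(x)]^2\,dx.$$

As $\varepsilon\downarrow0$ this limit decreases to $4\|(\psi-\varphi)s\|^2$, and the proof ends as before. Theorem 2 then holds with variance

$$(2D)^{-2}\int_G[s'(2\theta-x)]^2\,dx.\tag{4.2}$$

For example, let $g(x)=4x^2e^{-2x}$ on $x>0$. Then $(s*s)(t)=\frac23t^3e^{-t}$ for $t>0$, so $\theta=3/2$ and $D=-6e^{-3}$. By A2, $\log(1+\kappa_n^2)=O(a/c)$, so (4.1) holds for $a=1/c=(\log n)^{1/4}$. All of Beran's hypotheses are met. Yet the integral in (4.2) is $\int_0^3(s')^2<\|s'\|^2$, so (3.2) cannot be dropped from Theorem 2.

## 5. Local robustness

Let $g$ again be symmetric about $\theta$. Consider absolutely continuous densities $g^{(n)}$, with square roots $s^{(n)}$, such that

$$n^{1/2}(s^{(n)}-s)\to\beta\ \text{ in }L_2,\qquad I(g^{(n)})\to I(g),\qquad \mu(g^{(n)})=\theta+O(n^{-1/2}).\tag{5.1}$$

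The first two requirements define Beran's perturbations, and the third is supplied by his assumption A5. Put

$$s_n^*=(K*g^{(n)})^{1/2},\qquad h^*(x)=b_n(x-\mu(g^{(n)}))\,s_n^*(x).$$

**Theorem 3.** *In addition to the hypotheses of Theorem 1, assume (5.1) and that $\beta=0$ a.e. on $\{g=0\}$. When the sample is drawn from $g^{(n)}$, the variable $n^{1/2}(\hat\theta_n-T(h^*))$ converges in law to $N(0,1/I(g))$.*

This is Beran's Theorem 4, under the weaker condition (2.1) and with the condition on $\beta$ added. His appeal to contiguity also requires that condition.

The proof uses Le Cam's third lemma in the following form (van der Vaart and Wellner (1996), Section 3.10). Suppose that the first limit in (5.1) holds, with $\beta=0$ a.e. on $\{g=0\}$. Let a statistic equal $n^{-1/2}\sum_i\ell(X_i)+o_p(1)$ under $g$, where $\int\ell g=0$ and $\int\ell^2g<\infty$. Then its limit law under $g^{(n)}$ is $N(2\int\ell\beta s,\int\ell^2g)$.

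**Proof.** By this result and Theorem 1, $n^{1/2}(\hat\theta_n-\theta)$ has limit law $N(\gamma,1/I(g))$ under $g^{(n)}$, where $\gamma=-4I(g)^{-1}\int s'\beta$. It remains to prove that $n^{1/2}(T(h^*)-\theta)\to\gamma$.

Let $\beta_n=n^{1/2}(s_n^*-s_n)$. The Cauchy–Schwarz inequality gives $s_n^*s_n\ge K*(s^{(n)}s)$. Integrating, one finds $\|\beta_n\|\le n^{1/2}\|s^{(n)}-s\|=O(1)$. In particular $s_n^*\to s$ in $L_2$, and as in Lemma 1, $\|(s_n^*)'\|^2\le I(g^{(n)})/4\to\|s'\|^2$. The first and last paragraphs of the proof of that lemma now give

$$\|h^*-s\|_H\to0,\qquad \|h^*-\chi s_n^*\|=o(n^{-1/2}).\tag{5.2}$$

By symmetry $B_\theta(h,h)=0$, so (2.4) and (5.2) yield

$$n^{1/2}B_\theta(h^*,h^*)=B_\theta(h^*+h,\chi\beta_n)+o(1)=-2\int s'\beta_n+o(1).\tag{5.3}$$

Furthermore,

$$\beta_n(s_n^*+s_n)=K*[n^{1/2}(g^{(n)}-g)]\to2\beta s\quad\text{in }L_1,$$

and hence $\beta_ns\to\beta s$ in $L_1$. Thus $\int\varphi s\beta_n\to\int\varphi s\beta$ for bounded $\varphi$. Since $s'$ is an $L_2$ limit of such functions $\varphi s$ and $\|\beta_n\|$ is bounded, $\int s'\beta_n\to\int s'\beta$. Lemma 2 and (5.3), with $2D=-I(g)/2$, give the required limit. ∎

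**Remark 2.** To see that the condition on $\beta$ cannot be dropped, let $g$ be even, satisfy A4 and vanish outside $[-1,1]$. Take $g^{(n)}=(1-n^{-1})g+n^{-1}g(\cdot-3)$. Then $I(g^{(n)})=I(g)$ and $\beta=s(\cdot-3)$.

Start with any preliminary estimator that meets Beran's assumptions, and reset it to $a_n+2$ whenever exactly one observation lies outside $[-1,1]$. Under every fixed density this event has probability tending to zero, so A3 still holds with the same functional $\mu$. Under $g^{(n)}$ its probability tends to $e^{-1}$. On this event $\hat h$ vanishes on $(-\infty,1]$, which forces $\hat\theta_n>1$. But (5.2) did not use the condition on $\beta$, so $T(h^*)\to0$ by Lemma 2. Hence $n^{1/2}(\hat\theta_n-T(h^*))$ is not tight.
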